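\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry}
\usepackage[noend]{algpseudocode}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{\textit{#1.}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\capa}{\operatorname{cap}}

\title{Parallel Self-Adjusting Computation\\ with Doubly Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Change propagation updates the result of a program by re-executing the reads whose values have changed. For deterministic, race-free, write-once nested-parallel programs, Anderson, Blelloch, Baweja and Acar (SPAA 2021) bound its cost by $O(W_\Delta+R_\Delta h)$ expected work and $O(sh)$ span with high probability. Here $W_\Delta$ is the computation distance, $R_\Delta$ the number of affected reads, $s$ the span of the program, and $h$ the height of its trace. For a trace with $N$ nodes, $h$ is at least logarithmic in $N$ and can be linear.

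For the same programs we give an algorithm with $O(W_\Delta+R_\Delta\log\log N)$ expected work per update, for updates chosen independently of the algorithm's random bits. Its worst-case span is $O(s\log\log N)$ on the CRCW PRAM and $O(s\log N)$ in the binary-forking model. The work overhead and the PRAM span overhead thus fall at least exponentially for every shape of trace. The bounds are not amortized, and the space is linear in the trace.
\end{abstract}

\section{Introduction}

A self-adjusting program records its dependencies as it runs. When the input is later modified, a \emph{change propagation} algorithm uses this record to redo the parts of the run that see different data~\cite{abh,dynamizing}. The cost has two components: the work that has to be redone, and the overhead of finding that work and ordering it safely.

Anderson, Blelloch, Baweja and Acar~\cite{abba} obtained bounds for general nested-parallel programs. They record a run as an \emph{RSP tree}, a binary tree of reads, sequential compositions and parallel compositions. An update affects some number $R_\Delta$ of reads, and the total work of those reads in the old and new runs is the \emph{computation distance} $W_\Delta$. Their main theorem gives $O(W_\Delta+R_\Delta h)$ expected work and $O(sh)$ span with high probability, where $s$ bounds the span of the two runs and $h$ the height of the two trees. We know of no later improvement for this class of programs.

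The factor $h$ is the price of walking between each affected read and the root. It is at least logarithmic in the size of the tree, and it can be far larger. A loop that performs $n$ reads has height $\Theta(n)$, so changing the value seen by its last read costs $\Theta(n)$ even if $W_\Delta=O(1)$.

We replace $h$ by a doubly logarithmic factor. We also bound the span in terms of the part of the run that changes. Informally, $S_\Delta$ is the span of the new run when only the affected reads are charged. The quantity $D_\Delta$ is its span when each affected read, and each fork that separates affected reads, costs one unit and all else is free (Definition~\ref{def:span}). Both are $O(s)$.

\begin{theorem}[Efficiency]\label{thm:main}
Let $A$ be a deterministic, race-free, write-once program with constant-time reads, as in Section~\ref{sec:framework}. Fix a sequence of updates independently of the random bits used by change propagation. Consider any one update, taking the RSP tree $T$ to $T'$, and let $N=\max(|T|,|T'|)$. The algorithm of Section~\ref{sec:algorithm} propagates it in
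\[
O(W_\Delta+R_\Delta\log\log N)
\]
expected work. For every outcome of the random bits, its span is
\begin{enumerate}
\item $O(S_\Delta+D_\Delta\log\log N+\log N)=O(s\log\log N)$ on the arbitrary CRCW PRAM, and
\item $O(S_\Delta+D_\Delta\log N+\log^2N)=O(s\log N)$ in the binary-forking model with test-and-set.
\end{enumerate}
Between updates, its data structures use space linear in the size of the current tree.
\end{theorem}

\noindent Since $\log N=O(h)$, the work is always $O(W_\Delta+R_\Delta\log h)$ and the PRAM span is always $O(s\log h)$. The binary-forking span is at most $O(sh)$, and it is smaller when $h=\omega(\log N)$. Our contributions are the following.
\begin{itemize}
\item A traversal that schedules all affected reads, safely and in parallel, with $O(R_\Delta)$ queries to the \emph{old} tree.
\item An index that answers each query in $O(\log\log N)$ time. Replacing a batch of subtrees costs it constant expected work per node and $O(\log\log N)$ per subtree.
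\item A reduction showing that any propagation algorithm that treats reader functions as black boxes and does not speculate also sorts integers (Proposition~\ref{prop:sort}).
\end{itemize}
The results are theoretical; we have not implemented the algorithm.

\subsection{Technical Overview}

A read created during propagation runs immediately and on final values, so it never has to be scheduled. The scheduler therefore needs only the old tree. We keep that tree frozen during propagation and install all new subtrees together at the end. This lets us use data structures over a fixed integer universe.

As in~\cite{abba}, a write that changes a value marks the reads of that value. We place the marks on the Euler tour of the tree. To process an interval of the tour, we find its first and last marks and jump to their lowest common ancestor (LCA). The type of that node tells us whether its two sides may run in parallel. Many affected reads are still unmarked at this point, but we show that those beyond the LCA could not have started yet in any case. Thus the jump loses no parallelism.

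The index divides the tour into buckets of polylogarithmic size. Inside a bucket we use a balanced tree of height $O(\log\log N)$. Across buckets we use a van Emde Boas tree for marks and precomputed tables for LCAs.

Two difficulties arise in updating the index. First, the tables are too large to repair after each update. However, replacing what lies below a node does not change the relevant minimum depths, so they stay valid. Second, we cannot afford the counters that would tell us when buckets become uneven. Instead, each inserted or deleted element occasionally triggers the rebalancing of a range of buckets of random size.

\subsection{Related Work}

\myparagraph{Parallel change propagation}
The programming framework, RSP trees, computation distance, and the idea of postponing updates to reader sets are taken from~\cite{abba}. Hammer et al.~\cite{pal} earlier proposed using LCA queries to schedule parallel propagation. As discussed in~\cite{abba}, their proposal needs a concurrent, fully dynamic LCA structure. Freezing the tree removes that requirement. For the narrower class of round-synchronous programs with $\rho$ rounds, Acar et al.~\cite{rounds} achieve $O(W_\Delta+\rho)$ expected work. We do not improve their bound for that class.

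\myparagraph{Sequential change propagation}
Sequential algorithms keep the pending reads in a priority queue ordered by an order-maintenance structure~\cite{abh,ds}. This gives $O(W_\Delta\log W_\Delta)$ work in general~\cite{dynamizing}. We compare the bounds at the end of Section~\ref{sec:analysis}.

\myparagraph{Data structures}
The index adapts several known ideas. These are the reduction of LCA to range minima on an Euler tour, with tables of prefix and suffix minima~\cite{bv}; bucketing to hide polylogarithmic update costs~\cite{ds}; and rebalancing of aligned ranges~\cite{ikr}, for which randomized variants exist~\cite{hipma}. Resizing at random thresholds comes from history-independent data structures~\cite{hartline}. Cole and Hariharan~\cite{ch} solve dynamic LCA in constant time sequentially. Gu et al.~\cite{gu} insert a sorted batch into a van Emde Boas tree~\cite{veb} over a universe of size $U$ in $O(\log U)$ span. Our batches are unsorted and we need a smaller PRAM span, so we give an insert-only version. Serving concurrent calls as one batch follows the implicit batching of Agrawal et al.~\cite{batcher}.

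\subsection{Model of Computation}\label{sec:model}

Work is the number of instructions executed and span is the parallel time. Words have $\Omega(\log N)$ bits. Drawing a random integer of word size and allocating uninitialized memory take constant time. Logarithms in asymptotic bounds are taken to be at least one.

On the \emph{arbitrary CRCW PRAM}, threads run in lock-step, a parallel loop starts in one step, and an arbitrary one of several simultaneous writes succeeds. Test-and-set is simulated in $O(1)$ steps. As usual, we do not charge for assigning processors to threads. According to~\cite{abba}, translating between this machine and their work-span model costs at most an iterated-logarithmic factor in span, which leaves our bound at $o(sh)$. In the \emph{binary-forking model}~\cite{bfgs}, threads are asynchronous, they fork two at a time, and test-and-set is atomic. We write
\[
\lambda=\log\log N,\qquad
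\Lambda=\begin{cases}\lambda&\text{on the PRAM,}\\ \log N&\text{with binary forking.}\end{cases}
\]

We use the following standard facts. Prefix sums of $k$ numbers take $O(k)$ work and $O(\log k)$ span. A 2--3 tree with $k$ leaves can be built within the same bounds. It can be split or concatenated in $O(\log k)$ time while maintaining parent pointers, subtree sizes and subtree minima~\cite{ahu}. On the PRAM, $k$ integers in $[1,k]$ can be sorted in $O(k)$ work and $O(\log k)$ span with probability at least $1-1/k$~\cite{rr}. If this sort exceeds its bounds, we stop it and use Cole's merge sort~\cite{cole}, which takes $O(k\log k)$ work and $O(\log k)$ span. The combination has $O(k)$ expected work and $O(\log k)$ worst-case span.

\section{Framework}\label{sec:framework}

We recall the programming framework of~\cite{abba}.

\myparagraph{Programs}
Data that can change is kept in \emph{modifiables}. The instruction $\mathbf{write}(m,v)$ stores $v$ in $m$. The instruction $\mathbf{read}(m_1,\dots,m_k,f)$ calls the \emph{reader function} $f$ on the values of $m_1,\dots,m_k$. Apart from the call to $f$, a read counts as a constant-time instruction, so $k=O(1)$. The instruction $\mathbf{par}(f,g)$ runs two functions in parallel and waits for both.

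\myparagraph{Restrictions}
Programs are deterministic, and a reader function influences code outside itself only through modifiables. In each run, input modifiables are never written and every other modifiable is written at most once. That write precedes all reads of the modifiable in control order, so there are no races. A modifiable allocated during the run is used only within the scope that allocated it.

\myparagraph{RSP trees}
A run is recorded as an ordered binary tree of $R$, $S$ and $P$ nodes, whose root is an $S$ node. An $R$ node, or \emph{reader}, stores its modifiables and its function, and its subtree records the execution of that function. The children of a $P$ node run in parallel. The children of any other node run from left to right. An execution with work $w$ and span $\sigma$ produces a tree of size $O(w)$ and height $O(\sigma)$.

For nodes $u,v$ with disjoint subtrees, $u$ \emph{precedes} $v$ if $u$ is to the left of $v$ and their LCA is not a $P$ node. The \emph{reader set} of a modifiable consists of the $R$ nodes that read it.

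\myparagraph{Updates}
An input state $I$ assigns values to the input modifiables that the run reads. To make an update $(I,I')$, the user stores the values of $I'$ and supplies an array of the modifiables whose stored values changed.

\section{Change Propagation Algorithm}\label{sec:algorithm}

Each node $v$ has an opening \emph{token} $v^-$ and a closing token $v^+$, both of which store the depth of $v$. The \emph{tour} of $v$ consists of $v^-$, the tours of its children in order, and $v^+$. Its \emph{interior} is the tour without $v^-$ and $v^+$. We maintain an index on the tour of the root, with the following operations.
\begin{itemize}
\item \textsc{Mark}$(Y)$ marks the opening tokens of the readers in an array $Y$.
\item \textsc{First}$(a,b)$ and \textsc{Last}$(a,b)$ return the node of the first or last marked token in the closed interval $[a,b]$, or $\bot$ if there is none.
\item \textsc{Before}$(a,b)$ tells whether token $a$ comes before token $b$.
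\item \textsc{Lca}$(x,y)$ returns the LCA of two nodes with disjoint subtrees.
\end{itemize}
We call all of these except \textsc{Mark} \emph{queries}. Algorithm~\ref{alg:main} shows how they are used. The tree, the tour and the reader sets remain fixed until \textsc{Commit}.

\begin{algorithm}[h]
\caption{Change propagation}\label{alg:main}
\small
\begin{algorithmic}[1]
\Function{Update}{}
\State \textsc{Mark}(the readers of the changed inputs)
\State \textsc{Propagate}$(\mathit{root}^-,\mathit{root}^+)$
\State \textsc{Commit}()
\EndFunction
\Function{Propagate}{$a,b$}
\State $x\gets\textsc{First}(a,b)$
\If{$x=\bot$} \Return \EndIf
\State $y\gets\textsc{Last}(a,b)$
\If{$\textsc{Before}(y^-,x^+)$} \Comment{reader case}
\State \textsc{Rerun}$(x)$; \ \textsc{Propagate}$(x^+,b)$
\Else
\State $z\gets\textsc{Lca}(x,y)$, with children $z_1,z_2$
\If{$z$ is a $P$ node} \Comment{parallel case}
\State \textbf{in parallel:} \textsc{Propagate}$(x^-,z_1^+)$ and \textsc{Propagate}$(z_2^-,z_2^+)$
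\State \textsc{Propagate}$(z^+,b)$
\Else \Comment{series case}
\State \textsc{Propagate}$(x^-,z_1^+)$; \ \textsc{Propagate}$(z_1^+,b)$
\EndIf
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\myparagraph{Re-executing a reader}
\textsc{Rerun}$(x)$ calls the function of $x$ on the current values and builds the resulting subtree apart from $T$. A write is logged if it changes the stored value of a modifiable with a nonempty reader set. When the function returns, the reader sets of the logged modifiables are copied into one array, which is passed to \textsc{Mark}. We say that $x$ has \emph{finished} when this call returns.

The array is formed by two passes over the new subtree and its logs. The first adds up sizes. The second distributes offsets and forks a parallel copying loop for each logged write.

\myparagraph{Capacities}
For each $i\ge0$, let $t_i$ be a uniformly random integer in $[2^i,2^{i+1})$, drawn when first needed and then kept. For $k\ge1$, let $\capa(k)$ be the least $t_i\ge k$, so that $k\le\capa(k)<4k$. Put $\capa(0)=0$. A reader set of size $k$ occupies a prefix of an array of length $\capa(k)$, and each reader knows its positions in these arrays.

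\myparagraph{Buckets}
Suppose the tour has $n$ tokens. Set $\hat n=\capa(n)$ and $L=\lceil\log_2\hat n\rceil$. Let $q$ be the least power of two with $q\ge L^2$, and let
\[
B=8L(8Lq+1).
\]
Let $M=2^H$ be the largest power of two with $MB\le\hat n$, or $M=1$ if there is none, and put $\beta=\hat n/M$. Then $H\le L$ and $\beta<2B$, so $\log\beta=O(\lambda)$. If $M>1$ then $\beta\ge B$. Moreover $n/M\in(\beta/4,\beta]$.

The tour is divided into $M$ consecutive \emph{buckets}, with the invariant that
\begin{equation}\label{eq:size}
\text{every bucket has between $\beta/8$ and $2\beta$ tokens.}
\end{equation}
The tokens of a bucket are the leaves of a 2--3 tree whose root stores the bucket's number. Each node of this tree stores its size, a shallowest token below it, and a flag showing whether a marked token lies below it.

The buckets are in turn the leaves of a complete binary tree of height $H$, the \emph{directory}. Each directory node stores a shallowest token of its buckets. For bucket $i$ and height $j$, consider the buckets below the height-$j$ ancestor of $i$. The table entry $\mathit{left}(i,j)$ is a shallowest token in those before $i$, and $\mathit{right}(i,j)$ is a shallowest token in those after $i$, if there are any. One walk up the directory computes all entries of a bucket in $O(L)$ time.

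To \emph{rebuild} the index is to list the tour, divide it evenly, and construct all of its parts afresh. This establishes~\eqref{eq:size} in $O(n)$ work and $O(\log n)$ PRAM span. The index occupies $O(n)$ words.

\myparagraph{Marking}
The numbers of the buckets that contain a mark are kept in a van Emde Boas structure of size $O(M)$. A structure on $\ell$-bit keys stores its minimum, its maximum, and one key called its \emph{representative}. If $\ell\le1$, it stores any other key directly. Otherwise each remaining key is split into a high half $i$ and a low half $j$. The key $j$ is stored recursively in \emph{cluster} $i$, and the indices of the nonempty clusters are stored recursively in the \emph{summary}.

A thread tries to \emph{claim} a structure for a key by a test-and-set on a flag that is clear only while the structure is empty. On success, the key becomes its representative, minimum and maximum. A batch of \textsc{Mark} calls is served by three parallel loops, one after another.
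\begin{enumerate}
\item \emph{Insert.} One thread per array entry climbs from its token. It sets flags by test-and-set and stops at its first failure. A thread that sets the flag of a bucket's root tries to claim the top structure for the bucket's number.

A thread that fails to claim a structure $V$ \emph{visits} $V$. The first visitor in the batch, chosen by test-and-set, becomes its \emph{owner}. If $\ell\le1$, the visitor stores its key. Otherwise, for the key $(i,j)$, it tries to claim cluster $i$ for $j$. If it fails, it visits that cluster. If it succeeds, it tries to claim the summary for $i$, and visits the summary if that fails.

\item \emph{Repair.} Each owner forks one task for each structure $V$ that it owns. If $\ell\le1$, the task sets the extrema directly. Otherwise it awaits the repair of the summary, and then that of the first and last nonempty clusters. It awaits a substructure only if that substructure was visited, and at most once. It then sets the extrema of $V$ from these clusters and the representative.

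Waiting is implemented by a test-and-set on a flag of the substructure. The waiting task, having saved its state, and the task that completes the substructure both test this flag. The first to arrive stops, and the second continues the repair of $V$.

\item \emph{Reset.} The owners clear the ownership and waiting flags.
\end{enumerate}

\myparagraph{Queries}
Climbing a 2--3 tree gives the bucket and rank of a token, which answers \textsc{Before}. An interval of the tour consists of $O(\lambda)$ whole subtrees of its end buckets, together with the buckets strictly between them. \textsc{First} and \textsc{Last} examine the flags of these subtrees, make one successor or predecessor search for the buckets in between, and descend along flags.

The successor search is the usual one. To find the least key at least $(i,j)$, it recurses into cluster $i$ if that cluster has maximum at least $j$. Otherwise it recursively finds the next nonempty cluster in the summary and takes its minimum. It returns this result or the representative, whichever is the smaller valid answer. Predecessor search is symmetric.

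For $x$ to the left of $y$, any shallowest token in $[x^-,y^-]$ belongs to a child of their LCA. Indeed, this interval lies in the interior of the LCA and contains the closing token of its left child. To find such a token, let the end buckets be $i<i'$, and find by binary search the height $j+1$ of their LCA in the directory. Then $\mathit{right}(i,j)$ and $\mathit{left}(i',j)$ cover exactly the buckets between them. The 2--3 trees cover the rest of the interval, or all of it if it lies in one bucket.

\myparagraph{Synchronization}
A batch of \textsc{Mark} calls must not overlap another batch or a query. On the PRAM, we divide time into periods of four windows, each $\Theta(\log\beta)$ steps long. The first window is for queries and the other three are for the three loops. A thread that calls the index waits for the next suitable window. All other code runs without interruption.

With binary forking, we run the threads of Algorithm~\ref{alg:main} in rounds, until \textsc{Commit}. A round resumes each runnable thread with a budget of $\Lambda$ instructions.\footnote{The value of $N$ need not be known in advance. Each round can use the logarithm of the number of old and new nodes that exist when it starts; see the proof of Theorem~\ref{thm:main}.} Forked threads inherit the remaining budget, and the last thread to reach a join continues with its own. A thread is suspended when it exhausts its budget, completes a query, or submits a call to \textsc{Mark}. When all threads have stopped, the submitted calls are served as one batch and the suspended threads are packed into an array for the next round.

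\myparagraph{Committing the update}
\textsc{Commit} first retraces the recorded calls. It erases all marks, flags and keys that they set, and it collects the re-executed readers in tour order together with their new interiors. The old interiors are listed from the buckets. The new subtrees are then attached in place of the old ones. We describe the remaining steps for the PRAM.

Each old or new interior reader yields $O(1)$ requests to leave or join a reader set. To group the requests, each writes its own array index into its modifiable, and we sort by the index that survives. Suppose a set goes from size $k$ to $k'$. If its capacity changes, we copy it into a new array. Otherwise, prefix sums match the vacant positions among the first $k'$ to the new entries and to the surviving entries beyond position $k'$.

It remains to update the index. If $\capa(n)$ changes, we rebuild it. Otherwise we take the following steps.
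\begin{enumerate}
\item \emph{Cut.} For each re-executed reader $r$, cut the buckets after $r^-$ and before $r^+$, and discard the old interior. Divide the new interior into 2--3 trees of $\lfloor\beta\rfloor$ tokens, the last possibly smaller. Place them after $r^-$, in the bucket of $r^-$. A bucket is now an array of 2--3 trees, called \emph{pieces}. Each inserted or deleted token is a \emph{change}, and is \emph{charged} to its bucket and to that bucket's ancestors.

\item \emph{Select.} Each change independently draws $J\in\{0,\dots,H\}$ with $\Pr[J\ge j]=2^{-j}/q$ for $1\le j\le H$. If $J\ge1$, it selects the height-$J$ ancestor of its bucket. A \emph{cell} is either a maximal selected node or a bucket that lies below no selected node.

\item \emph{Even out.} In each cell that was selected or touched by Step~1, divide the tokens among the cell's buckets, in order and as evenly as possible. If this would violate~\eqref{eq:size} anywhere, rebuild the whole index instead. We call this a \emph{forced rebuild}.

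\item \emph{Refresh.} Within each selected cell, recompute the directory's shallowest tokens. Then recompute the table entries of the buckets in selected cells.
\end{enumerate}

\section{Analysis}\label{sec:analysis}

We first prove correctness, then bound the traversal and the commit, and finally combine the bounds.

\myparagraph{Setting}
Fix an update $(I,I')$ with trees $T$ and $T'$. Following~\cite{abba}, a reader of $T$ is \emph{affected} if the reader at the same position in $T'$ sees different values and no proper ancestor has this property. Let $\Aff$ be the set of affected readers. Their subtrees are disjoint. We call their proper descendants in $T$ \emph{doomed}.

By determinism, the two runs execute the same instructions outside the functions of affected readers. In particular, a reader that is not doomed has the same function and modifiables in both runs, and it is affected exactly when one of their values differs.

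We have $R_\Delta=|\Aff|$, which we assume is positive. The distance $W_\Delta$ is the total work of the affected readers in both runs, each costing at least one. The old and new subtrees of the affected readers therefore have total size $O(W_\Delta)$.

\begin{definition}[Span distance]\label{def:span}
Let $X\subseteq\Aff$, let $\omega$ assign nonnegative weights to $\Aff$, and let $\kappa\ge0$. Give the nodes of $T$ values as follows. A node whose subtree contains no member of $X$ has value $0$. A node $r\in X$ has value $\omega(r)$. A $P$ node with members of $X$ on both sides has value $\kappa$ plus the larger value of its children. Any other node has the sum of the values of its children. Let $\Phi_{\omega,\kappa}(X)$ be the value of the root. With $\sigma(r)$ denoting the span of the function of $r$ in the new run, define
\[
S_\Delta=\Phi_{\sigma,0}(\Aff),\qquad D_\Delta=\Phi_{1,1}(\Aff).
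\]
\end{definition}

\noindent Both quantities count instructions along a dependency chain of the new run, so both are $O(s)$. Also $\log N=O(h)=O(s)$.

\begin{theorem}[Correctness]\label{thm:correct}
After \textsc{Update}, every modifiable that is an input of $A(I')$ or is written by it holds its value in that run. The stored tree is $T'$, and the reader sets and the index are valid for $T'$. This holds for every outcome of the random bits.
\end{theorem}

We may assume inductively that the corresponding statement holds for $I$. The proof uses four lemmas.

\begin{lemma}\label{lem:index}
Queries are answered correctly in $O(\log\beta)$ steps. Each iteration of the three marking loops has span $O(\log\beta)$. A batch of \textsc{Mark} calls takes constant work per call, per array entry and per newly flagged 2--3 tree node, plus $O(\log\beta)$ work per newly marked bucket.
\end{lemma}

\begin{proof}
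The thread that sets a node's flag goes on to its parent. So after the first loop, a node is flagged exactly when a marked token lies below it.

Each bucket number is offered to the top structure at most once. Distinct keys sent to the same cluster have distinct low halves, and a high half is offered to the summary only by the thread that claimed its cluster. Thus each structure receives distinct keys and, after the first loop, represents them as specified.

An unvisited structure is either unchanged or has just received its only key, so its extrema are correct. By induction on $\ell$, the repair of every visited structure completes and uses only final values. Hence all extrema are correct after the second loop, and the queries are correct.

The 2--3 trees and the recursive structure have depth $O(\log\beta)$. An insertion or search follows a single recursive branch. A repair task does constant work per structure and moves only upward. The cost bounds follow.
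\end{proof}

Call an execution \emph{orderly} up to some time if \textsc{Rerun} has so far been invoked only on affected readers, at most once on each, and only after all affected readers preceding that reader had finished.

\begin{lemma}\label{lem:marks}
As long as the execution is orderly, the following hold after the initial call to \textsc{Mark}.
\begin{enumerate}
\item[(a)] Each \textsc{Rerun}$(r)$ executes the function of $r$ exactly as $A(I')$ does.
\item[(b)] Every marked node is affected or doomed.
\item[(c)] If all affected readers preceding $r\in\Aff$ have finished, then $r$ is marked.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction on time. All writes so far are writes of $A(I')$, so no modifiable has been written twice and no input of $I'$ has been overwritten. Consider the next read of a modifiable $m$, by $r$ itself or inside its function. If $m$ is an input, its value is correct. Otherwise the unique write to $m$ in $A(I')$ comes before this read in control order, and there are three cases. If the write is outside all affected readers, then $A(I)$ made the same write and the value is still stored. If it is inside $r$, it has been executed. If it is inside another affected reader, then that reader precedes $r$ and has finished.

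For (b), a reader is marked only if one of its modifiables changed from its value in $A(I)$ to a different value in $A(I')$. If such a reader is not doomed, it is affected.

For (c), the reader $r$ reads some $m$ whose value differs between the runs. If $m$ is an input of $I'$, then $r$ was marked initially. Otherwise the new write to $m$ lies inside an affected reader, and that reader precedes $r$. The write changed the stored value and was logged, so $r$ was marked by the time that reader finished.
\end{proof}

Doomed nodes can be marked at any time, even by threads running in parallel with the call that covers them. The next lemma allows for this. The \emph{set} of a call \textsc{Propagate}$(a,b)$ is $X=\{r\in\Aff:r^-\in[a,b]\}$.

\begin{lemma}\label{lem:traversal}
The execution is orderly, and each call with set $X$ finishes exactly the readers in $X$. If $X$ is empty, the call returns after its first query. Otherwise its \textsc{Rerun} and recursive calls partition $X$ as follows.
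\begin{itemize}
\item Reader case: into $\{x\}$ and $X'$, where $x$ precedes every member of $X'$.
\item Series case: into nonempty sets $X_1,X_2$, where every member of $X_1$ precedes every member of $X_2$.
\item Parallel case: into nonempty sets $X_1,X_2$ on the two sides of a $P$ node, and a set $X'$ whose members are preceded by all of $X_1\cup X_2$.
\end{itemize}
\end{lemma}

\begin{proof}
We show by induction on time that the execution is orderly and that each call starts with two properties.
\begin{enumerate}
\item[(i)] Neither $a$ nor $b$ belongs to a doomed node, and $b=v^+$ for a node $v$ whose tour contains $a$.
\item[(ii)] No member of $X$ has started, and every affected reader outside $X$ that precedes a member of $X$ has finished.
\end{enumerate}
The first call has both. By (i) and Lemma~\ref{lem:marks}(b), every mark in $[a,b]$ lies in the tour of a member of $X$. This settles the case $X=\emptyset$.

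Otherwise, the leftmost member of $X$ has no predecessor in $X$. By (ii) and Lemma~\ref{lem:marks}(c) it is marked, so it is $x$. Running it keeps the execution orderly. In the reader case put $z=x$. In the other cases, $y$ lies in the subtree of a second member of $X$. Then $z$ is a proper ancestor of both members and lies in the subtree of $v$. Neither $z$ nor its children are doomed. In every case the recursive calls satisfy (i). The parts into which $X$ is divided are consecutive in tour order, and they are nonempty where claimed. Each recursive call has a smaller set, so the recursion terminates.

Consider (ii) for a recursive call. A predecessor outside its set is either outside $X$, and so has finished, or is in an earlier part of $X$. All earlier parts have finished, except when the call is the second of the two parallel calls. In that case the earlier part lies on the other side of a $P$ node and contains no predecessor. Since the parts are disjoint, no reader is started twice.

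It remains to show that every $u\in X$ after $z^+$ is preceded by all members of $X$ in the subtree of $z$. Suppose not. Then the LCA $p$ of $z$ and $u$ is a $P$ node. Let $u'$ be the leftmost affected reader on the right side of $p$. It lies after $z^+$ and no later than $u$, so $u'\in X$. An affected predecessor of $u'$ cannot be on the right side of $p$, by the choice of $u'$. It cannot be on the left side, since $p$ is a $P$ node. It therefore lies before $p^-$, hence before $x$, and has finished by (ii). By Lemma~\ref{lem:marks}(c), $u'$ was marked when the call began. This is a contradiction, because \textsc{Last} returned a node in the subtree of $z$.
\end{proof}

\begin{lemma}\label{lem:tables}
If \textsc{Commit} does not rebuild the index, then all directory and table entries are correct when it ends.
\end{lemma}

\begin{proof}
No cell lies entirely within an old interior, since it would become empty and force a rebuild. Cells are intervals of the tour. So a cell that loses a token from the interior of $r$ contains $r^-$ or $r^+$, and a cell that gains such a token contains $r^-$. These two tokens survive, and they are strictly shallower than all old and new tokens in the interior of $r$. Evening out moves no token between cells. Thus each cell, and hence each union of cells, has the same shallowest tokens before and after the update.

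A directory node that is not within a selected cell is a union of cells, so its entry stays correct. If bucket $i$ is not in a selected cell, none of its ancestors is selected. The siblings along its path to the root are then unions of cells, and so are the ranges of its table entries. All other entries are recomputed from correct values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
By Lemmas~\ref{lem:marks} and~\ref{lem:traversal}, exactly the affected readers are re-executed, each as in $A(I')$. Attaching their new subtrees gives $T'$. The remaining writes of $A(I')$ were already made by $A(I)$, and the write-once restriction ensures that they have not been overwritten. \textsc{Commit} adds and removes exactly the required reader-set entries and tokens, and it enforces~\eqref{eq:size}. Surviving nodes keep their depths. Lemma~\ref{lem:tables} completes the proof.
\end{proof}

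\myparagraph{Cost of the traversal}
Consider the dependency graph of an execution of \textsc{Update} up to \textsc{Commit}. Treat each call to the index as one operation of weight $\Lambda$, and give every other instruction weight one. The \emph{weighted depth} is the largest weight of a path.

\begin{lemma}\label{lem:cost}
Up to \textsc{Commit}, and excluding synchronization, an update performs $O(W_\Delta+R_\Delta\lambda)$ work and makes $O(R_\Delta)$ calls to the index. Its weighted depth is $O(S_\Delta+\Lambda D_\Delta+\log N)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:traversal}, a call with a nonempty set either runs a reader or divides its set into at least two nonempty parts. There are at most $2R_\Delta-1$ such calls, and each makes at most one call with an empty set. The queries therefore cost $O(R_\Delta\lambda)$. The reader functions and the passes over their subtrees cost $O(W_\Delta)$.

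Each entry passed to \textsc{Mark} comes from a distinct pair consisting of a modifiable and an affected or doomed reader of it. There are $O(W_\Delta)$ such pairs. Similarly, each changed input is read in the new run by or inside an affected reader. So there are $O(\min(W_\Delta,N))$ changed inputs, and prefix sums collect their readers in $O(W_\Delta)$ work and $O(\log N)$ span.

All marks lie in the tours of affected readers. By~\eqref{eq:size}, such a tour with $k$ tokens meets at most $2+8k/\beta$ buckets. In a 2--3 tree, $t$ consecutive leaves have at most $t/2^i+2$ ancestors of height $i$. By Lemma~\ref{lem:index}, the flags and bucket insertions for this tour cost
\[
O\bigl(k+(1+k/\beta)\log\beta\bigr)=O(k+\lambda).
\]
Summing over $\Aff$ gives the work bound.

For the depth, write $\Phi=\Phi_{\sigma+\Lambda,\Lambda}$. Induction on the tree gives $\Phi(\Aff)\le S_\Delta+\Lambda D_\Delta$. We also have
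\begin{equation}\label{eq:add}
\Phi(Y\cup Z)=\Phi(Y)+\Phi(Z)\quad\text{if every member of $Y$ precedes every member of $Z$.}
\end{equation}
To see this, take a $P$ node with members of $Y\cup Z$ on both sides. If its subtree met both $Y$ and $Z$, then some member of $Y$ and some member of $Z$ would be on opposite sides, which is impossible. So only one of the two sets occurs there. At all other nodes the values add, and~\eqref{eq:add} follows by induction.

Choose a constant $C$ so that the steps of a call, apart from its recursive calls, have weighted depth at most $C\Lambda$, plus $C\sigma(x)$ in the reader case. The copying loops of \textsc{Rerun} are forked off, so they add only $O(\Lambda)$ in total. We claim that a call with set $X\ne\emptyset$ has weighted depth at most $3C\Phi(X)-C\Lambda$. The claim implies the bound $3C\Phi(X)+C\Lambda$ for any call, including one with an empty set. By induction on $|X|$, the three cases have depth at most
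\begin{align*}
\text{reader:}\quad&C\sigma(x)+3C\Phi(X')+2C\Lambda,\\
\text{series:}\quad&3C\Phi(X_1)+3C\Phi(X_2)-C\Lambda,\\
\text{parallel:}\quad&3C\max\{\Phi(X_1),\Phi(X_2)\}+3C\Phi(X')+C\Lambda.
\end{align*}
By Lemma~\ref{lem:traversal} and~\eqref{eq:add}, the corresponding values of $\Phi(X)$ are
\[
\sigma(x)+\Lambda+\Phi(X'),\qquad\Phi(X_1)+\Phi(X_2),\qquad\max\{\Phi(X_1),\Phi(X_2)\}+\Lambda+\Phi(X').
\]
The claim holds in each case.
\end{proof}

\myparagraph{Cost of the commit}
The sequence of trees depends only on the inputs. Hence the sizes of the tour and of the reader sets, and the changes made by each update, are independent of our random bits. We first show that both kinds of rebuilding are cheap in expectation.

\begin{lemma}\label{lem:cap}
For fixed sizes $k,k'\ge0$, we have $(k+k')\Pr[\capa(k)\ne\capa(k')]\le6|k-k'|$.
\end{lemma}

\begin{proof}
Assume $k<k'$. If $k'\ge2k$, then $k+k'\le3(k'-k)$. Otherwise $k+k'\le3k$. The capacities differ only if some $t_i$ lies in $[k,k')$, and each integer in this range is one of the $t_i$ with probability at most $2/k$.
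\end{proof}

\begin{lemma}\label{lem:balance}
Fix the numbers $t_i$. An update that leaves $\hat n$ unchanged causes a forced rebuild with probability at most $\hat n^{-2}$.
\end{lemma}

\begin{proof}
If $M=1$, then~\eqref{eq:size} follows from $n\in(\beta/4,\beta]$, so assume $M>1$. Put $K_j=4Lq2^j$, and note that $K_H\le BM\le\hat n$. Order the changes by update, and in a fixed way within each update. Consider the changes made by the updates after $\hat n$ was last set, up to and including the current update. Call the last $K_H$ of them \emph{recent}, or all of them if there are fewer. This set does not depend on the draws $J$. We define two kinds of bad event.
\begin{itemize}
\item There are $K_H$ recent changes and none of them draws $J=H$.
\item For a given recent change $c$ and a given directory node $u$ of height $j\ge1$: at least $K_j$ changes from $c$ onward are charged to $u$, and the first $K_j$ of them all draw $J<j$.
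\end{itemize}
The bucket of a change is determined by the draws of earlier updates, and its own draw is fresh. So each bad event, with $j=H$ for the first kind, has probability at most
\[
(1-2^{-j}/q)^{K_j}\le e^{-4L}\le\hat n^{-4}.
\]
There are at most $1+(M-1)K_H\le\hat n^2$ bad events. We assume that none occurs, and show that evening out in the current update satisfies~\eqref{eq:size}.

For this purpose, regard the current update as evening out its cells without checking~\eqref{eq:size}. Regard each earlier rebuild, and the initial construction, as evening out the root. Let $U_0$ be the last update, possibly the current one or the initial run, that evens out the root. Since the first bad event does not occur, all changes of later updates are recent.

The \emph{density} of a directory node is its average number of tokens per bucket. Put $\delta=8Lq+1$. We claim that, at the end of every update from $U_0$ to the current one, each node of height $j$ has density within $(H-j)\delta$ of the interval $[\beta/4,\beta]$. We use downward induction on $j$. The root has density $n/M$, which is in this interval.

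Let $v$ have height $j-1$ and parent $u$, and consider the end of an update $U$. Let $U_1$ be the last update from $U_0$ to $U$ that evens out a proper ancestor $w$ of $v$. At the end of $U_1$, the density of $v$ is within $1$ of the density of $w$. By induction, it is therefore within $(H-j)\delta+1$ of the interval.

No change charged to $u$ after $U_1$ and through $U$ draws $J\ge j$, since a proper ancestor of $v$ would then be evened out again. These changes are recent, and they are consecutive among the changes charged to $u$. So there are fewer than $K_j$ of them. Only they alter the number of tokens below $v$, and they move its density by less than $K_j/2^{j-1}=8Lq$. This proves the claim.

Finally, $H\delta\le B/8\le\beta/8$. Every bucket thus has between $\beta/8$ and $9\beta/8$ tokens.
\end{proof}

\begin{lemma}\label{lem:commit}
After retracing the calls, \textsc{Commit} takes $O(W_\Delta+R_\Delta\lambda)$ expected work and $O(\log N)$ worst-case span on the PRAM.
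\end{lemma}

\begin{proof}
Let $\mu=O(W_\Delta)$ be the number of tokens in the old and new interiors. The old tours of the affected readers meet buckets $O(R_\Delta+\mu/\beta)$ times in total. Using subtree sizes and prefix sums, we list the old interiors in $O(\mu+R_\Delta\lambda)$ work and $O(\log N)$ span.

Grouping the $O(\mu)$ reader-set requests takes $O(\mu)$ expected work and $O(\log N)$ span, by Section~\ref{sec:model}. A set that keeps its capacity is updated in work proportional to its requests. By Lemma~\ref{lem:cap}, copying the sets whose capacities change takes $O(\mu)$ expected work, and so does rebuilding the index when $\hat n$ changes. By Lemma~\ref{lem:balance}, forced rebuilds add $O(1)$ expected work. A rebuild lists the new tour from the buckets and the new interiors by prefix sums, so its span is $O(\log N)$ whatever the height of $T'$.

In Step~1, we cut each bucket at its median cut point and recurse on both sides in parallel. This takes $O(\log\beta)$ work per cut and $O(\log^2\beta)$ span. Building the new pieces takes $O(\mu)$ work. The step creates $O(R_\Delta+\mu/\beta)$ pieces, which prefix sums arrange in order.

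In Step~2, a draw takes $O(1+J)$ time by examining the low bits of a random integer. Each selecting change flags its node and checks the ancestors of that node in $O(L)$ time. One thread per maximal node, chosen by test-and-set, then informs the buckets below it by a parallel loop. Let $Z$ be the sum of $2^J$ over the selecting changes. It bounds both the number of selections and the number of buckets in selected cells, and
\[
\mathbb E[Z]\le\mu\sum_{j=1}^H2^j\cdot\frac{2^{-j}}q\le\frac\mu L.
\]
Steps~2 and~4, including clearing these flags, take $O(\mu+ZL)$ work and $O(L)$ span.

In Step~3, an untouched bucket of a selected cell counts as one piece. Prefix sums give the size of each cell and the new bucket boundaries, so~\eqref{eq:size} can be checked before any tokens move. If it holds, each piece is cut $O(1)$ more times, because pieces have at most $2\beta$ tokens and the boundaries are at least $\beta/8$ apart. Each new bucket consists of at most $2\beta$ nonempty pieces, which we concatenate in pairs over $O(\log\beta)$ rounds. The step takes $O((R_\Delta+\mu/\beta+Z)\log\beta)$ work and $O(\log N+\log^2\beta)$ span.

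Since $\log^2\beta=O(L)$ and $L=O(\log N)$, the bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the PRAM, a call to the index waits $O(\lambda)$ steps and then completes in $O(\lambda)$ steps, by Lemma~\ref{lem:index}. Within a batch, the only threads that wait for a later window are those that reached a bucket's root. Their $O(\log\beta)$ waiting steps match the work already charged to them. Synchronization therefore preserves the work bound of Lemma~\ref{lem:cost}, and the span is proportional to the weighted depth. Retracing the calls takes a constant number of passes over the same dependency graph, and needs no windows. Lemma~\ref{lem:commit} now gives the work bound and the first span bound.

With binary forking, each resumed thread executes at least one operation. Resuming and packing threads therefore adds constant work per operation. A round has span $O(\Lambda)$, since there are $O(N)$ threads and $O(N)$ entries in a batch. In the part of the dependency graph that has not yet been executed, a round executes every operation whose incoming paths all have weight less than $\Lambda$. Each round except the last thus reduces the remaining weighted depth by at least $\Lambda$. The total span is $O(\Lambda)$ plus a constant times the weighted depth.

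The same argument applies if a round uses the budget $\log N_0\le\Lambda+1$, where $N_0$ counts the old and new nodes that exist at its start. Such a round creates at most polynomially many threads in $N_0$. It has span $O(\log N_0)$ and, unless it is the last, reduces the weighted depth by $\Omega(\log N_0)$.

Retracing is again bounded by the cost of the traversal. We simulate each of the remaining $O(\log N)$ PRAM steps of \textsc{Commit} by parallel loops and prefix sums. This preserves the work and takes $O(\log^2N)$ span, which gives the second span bound.

The index and the reader sets have $O(|T'|)$ words after the update, which proves the space bound.
\end{proof}

\myparagraph{Overhead of the initial run}
After the program first runs, two passes over its tree list the tour and the reads. We then build the reader sets and the index as in \textsc{Commit}. This adds $O(|T|)$ expected work, so the initial run has constant expected work overhead.

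\myparagraph{Work-efficiency}
Propagation takes $O(W_\Delta)$ expected work whenever the affected readers do $\Omega(\log\log N)$ work on average. The bound of~\cite{abba} needs $\Omega(h)$ work per reader for the same conclusion. This is a comparison of guarantees: their algorithm does better than its bound when the paths from affected readers to the root overlap heavily.

There is an obstacle to removing the overhead entirely. Call a propagation algorithm \emph{conservative} if it learns about reader functions only by calling them, and calls each only on values that its reader sees in the old or the new run. Our algorithm is conservative by Lemma~\ref{lem:marks}.

\begin{proposition}\label{prop:sort}
Suppose a correct conservative algorithm propagates every update in $O(W_\Delta+R_\Delta\,g(N))$ expected work, where $g\ge1$. Then, after preprocessing that depends only on $n$, any $k$ distinct integers in $[1,n]$ can be sorted in $O(k\,g(N))$ expected time, for some $N=\Theta(n)$.
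\end{proposition}

\begin{proof}
Take $n$ readers in series. Reader $i$ reads $(x_i,y_i)$ and writes $f_i(x_i,y_i)$ to $y_{i+1}$. Let every $f_i$ be identically zero. The preprocessing runs this program with the inputs $x_1,\dots,x_n,y_1$ equal to zero. To sort a set $K$, put $x_i=1$ for $i\in K$ and simulate propagation sequentially. Here $R_\Delta=k$ and $W_\Delta=O(k)$.

The algorithm must call $f_i(1,0)$ for each $i\in K$, since it cannot otherwise know $y_{i+1}$. Suppose it calls $f_j(1,0)$ before its first call to $f_i(1,0)$, where $i<j$ are in $K$. Alter the functions so that $f_i(1,0)=1$ and $f_l(\cdot,1)=1$ for all $l$. With the same random bits, the algorithm receives the same answers up to that point, and so still calls $f_j(1,0)$. But reader $j$ now sees $(0,0)$ in the old run and $(1,1)$ in the new one, so the algorithm is not conservative. Hence the first calls list $K$ in increasing order.
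\end{proof}

\noindent Constant $g$ would thus sort $k$ keys of $\log n$ bits in linear time for every $k$, given preprocessing of the universe. We know of no such method; the general bound of Han and Thorup is $O(k\sqrt{\log\log k})$ expected time~\cite{ht}. The proposition does not show that $\log\log N$ is optimal.

\myparagraph{Comparison with the sequential bound}
Our work is at most $O(W_\Delta\log\log N)$. This is no larger than the sequential bound $O(W_\Delta\log W_\Delta)$ once $W_\Delta\ge\log^{\varepsilon}N$ for a constant $\varepsilon>0$. It is asymptotically smaller when $W_\Delta$ is superpolylogarithmic in $N$. For very small updates the sequential bound can still be better.

\section{Conclusion}

The cost of parallel change propagation need not depend on the height of the trace. For deterministic, race-free, write-once programs, scheduling on a frozen tree gives $O(\log\log N)$ expected work overhead per affected read, and the same factor in span on the CRCW PRAM. It remains open whether the work overhead can be lowered to the cost per key of integer sorting while keeping a small span. It is also open whether the PRAM span bound can be reached with binary forking.

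\end{document}
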